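# Minimax regret against Hölder policies in smooth convex bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization with side information, where contexts and losses are arbitrary and the learner competes with the best $\gamma$-Hölder policy on $[0,1]^p$. For Lipschitz policies, the best known regret bound over $T$ rounds is $T^{(p+1)/(p+2)}$, even for quadratic losses. It exceeds the known lower bounds by a power of $T$ for every $p$.

We determine the minimax regret for smooth convex losses up to logarithmic factors. Put $q=p/\gamma$. If the action set is a polytope or has a smooth boundary, the exponent of $T$ is $\max\{\frac{q+2}{q+4},\frac{q-1}{q}\}$ against oblivious adversaries and $\max\{\frac{q+2}{q+4},\frac{q}{q+1}\}$ against adaptive ones. In particular, for $q\ge4$ and an oblivious adversary, one function value per round gives the full-information rate. Both upper bounds follow from a conversion theorem in which the resolution of the learner is drawn at random.

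On the worst convex body the exponent is $\max\{\frac{2q+3}{2q+6},\frac q{q+1}\}$ for both kinds of adversaries, and one fixed planar body attains it. All results are proved, more generally, for losses with Hölder continuous gradients.

## 1. Introduction

In the convex bandit problem, a learner repeatedly picks a point $z_t$ in a convex body $\Theta\subset\mathbb R^d$ and observes only the value $f_t(z_t)$ of an unknown convex loss. Over $T$ rounds, its regret against the best constant action can be kept of order $\sqrt T$, up to logarithmic factors.

A constant action is a weak benchmark when each round comes with side information. Hazan and Megiddo (2007) therefore proposed to compete with all Lipschitz maps from contexts to actions, and Cesa-Bianchi et al. (2017) studied this benchmark under bandit feedback.

**Convex bandits with a policy class.** A policy is a map from $[0,1]^p$ to $\Theta$. Fix a class $\Pi$ of policies and a known horizon $T\ge2$. In round $t$:

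- The adversary chooses a context $c_t\in[0,1]^p$ and a loss $f_t$, and reveals $c_t$.
- The learner chooses $z_t\in\Theta$, possibly at random, and observes $f_t(z_t)$.

Performance is measured by the regret

$$
R_T=\mathbf E\Big[\sum_{t=1}^Tf_t(z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi(c_t))\Big].
$$

Nothing ties $f_t$ to $c_t$, and the best policy need not minimize any individual loss. The adversary is *oblivious* if it draws the whole sequence before the game. It is *adaptive* if $(c_t,f_t)$ may depend on $z_1,\dots,z_{t-1}$. We denote the two minimax regrets by $V_T^{\rm obl}\le V_T^{\rm ad}$, and we work under the following assumptions.

**Assumption 1.** For some $s\in(1,2]$ and $\beta>0$, the losses belong to the class $\mathcal F_s$ of convex differentiable functions $f:\mathbb R^d\to\mathbb R$ with $f(\Theta)\subset[0,1]$ and

$$
\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|^{s-1}\qquad\text{whenever }\|x-x'\|\le1 .
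$$

The case $s=2$ is the usual $\beta$-smoothness.

**Assumption 2.** For some $\gamma,L>0$, the class $\Pi$ consists of all policies whose partial derivatives of order $\lceil\gamma\rceil-1$ are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. We put $q=p/\gamma$.

The letters $c,C$ denote positive constants depending only on $\Theta,p,\gamma,L,s,\beta$. The notation $\tilde O$ also hides powers of $\log T$.

For $\gamma=1$, Cesa-Bianchi et al. (2017, Corollary 2) obtain regret $\tilde O(T^{(p+1)/(p+2)})$ by running a convex bandit algorithm in each cell of a partition of the contexts. To our knowledge, no better bound is available for smooth losses. The known lower bounds are $T^{(p-1)/p}$, which holds even with full information (Hazan and Megiddo, 2007), and $T^{(p+2)/(p+4)}$, obtained in a stochastic pricing model (Chen and Gallego, 2021).

Smoothness does not help a fixed partition. If a policy varies by $\varepsilon$ within a cell, replacing it by a constant can cost $\varepsilon$ per round, because the gradient of the loss need not vanish at the policy's action. We show that randomizing the resolution of the partition removes this first-order error. The argument needs a mild property of $\Theta$, which we call regularity. Intervals, polytopes and bodies with $C^2$ boundary are all regular.

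To state the results, put

$$
\tau(s)=\frac{q+s}{q+2s},\qquad \bar s=2-\frac1s .
$$

Up to logarithmic factors, the minimax regret is $T$ raised to the following exponent.

| Action set | Oblivious adversary | Adaptive adversary |
|---|---|---|
| Any regular body | $\max\{\tau(s),\frac{q-1}{q}\}$ | $\max\{\tau(s),\frac{q}{q+1}\}$ |
| Worst convex body, $d\ge2$ | $\max\{\tau(\bar s),\frac{q}{q+1}\}$ | $\max\{\tau(\bar s),\frac{q}{q+1}\}$ |

Every entry is strictly below $\frac{q+1}{q+2}$. The table combines three contributions.

(i) Section 3 proves a multilevel conversion theorem, which gives the upper bounds in the first row. For $\gamma\le1$, the resulting algorithm makes one call per round to a non-contextual bandit algorithm.

(ii) Section 4 proves the upper bound in the second row for every convex body. This proof uses minimax duality and does not give an efficient algorithm.

(iii) Section 5 proves matching lower bounds. They show that both the adaptivity of the adversary and the shape of $\Theta$ can change the exponent.

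## 2. Related work

Running a separate online algorithm in each region of the context space goes back to Hazan and Megiddo (2007). Slivkins (2014) and Cesa-Bianchi et al. (2017) use it with bandit feedback. Akhavan et al. (2024) formulate it as a conversion theorem for an arbitrary input algorithm, in a model with a single loss function that is Hölder in the context. This single-partition scheme is the building block that we use at each level. Chen and Gallego (2021) attain the rate $T^{(p+2)/(p+4)}$ in a stochastic model where the policy optimizes the mean payoff, which is locally quadratic around it. The first-order error described above is absent there.

With full information, chaining gives the rate $T^{(p-1)/p}$ for Lipschitz policies and $p\ge2$, up to logarithms (Rakhlin et al., 2015; Cesa-Bianchi et al., 2017). The latter paper remarks that chaining might not be useful under bandit feedback. Eldowa and Gaillard (2026) treat nonparametric policy classes when two function values are observed per round.

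For finitely many arms and a margin-based benchmark, Foster and Krishnamurthy (2018) derive upper bounds by chaining. The exponents $\frac{q+2}{q+4}$ and $\frac q{q+1}$ appear there too, but their importance-weighted estimates do not cover nonlinear losses on a continuum of actions. An adversary that reacts to exploration, as in one of our lower bounds, is used by Marinov and Zimmert (2021) for bandit model selection.

Without contexts, regret $\tilde O(\sqrt T)$ is due to Agarwal et al. (2013) for stochastic convex bandits. For adversarial losses, see Bubeck and Eldan (2016), Bubeck et al. (2017), Lattimore (2020), Fokkema et al. (2024) and Bakhtiari et al. (2026).

Our proofs borrow two further tools. The randomized comparator in Section 3 is the single-term unbiased estimator of multilevel Monte Carlo (Rhee and Glynn, 2015; see also McLeish, 2011). Section 4 follows the information-theoretic approach of Russo and Van Roy (2016) and Bubeck et al. (2015). It measures information at several scales, as Asadi et al. (2018) do for generalization bounds. Foster et al. (2022) give a general treatment of adaptive adversaries through Hellinger distances.

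## 3. A multilevel conversion theorem

In this section we combine learners working at different resolutions into one learner for $\Pi$. For $j\ge0$, put

$$
\varepsilon_j=2^{-\gamma j},\qquad N_j=2^{pj}=\varepsilon_j^{-q}.
$$

The *cells of level $j$* are the $N_j$ dyadic cubes of side $2^{-j}$ that partition $[0,1]^p$.

The idea is easiest to see without constraints. Let $\pi_j$ approximate $\pi$ within $\varepsilon_j$ for $k\le j\le J$, and let $w$ be a probability vector on these levels. Consider the random policy equal to $\pi_k$ with probability $w_k$, and to

$$
\pi_k+\frac{\pi_j-\pi_{j-1}}{w_j}\qquad\text{with probability }w_j,\quad j>k .
$$

Its mean is $\pi_J$, so the linear term in the expansion of a smooth loss around $\pi_J$ cancels. The complex realizations have small probability, which makes them cheap to compete with. The next definition lets us keep the extrapolated actions inside $\Theta$.

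**Definition 1.** The body $\Theta$ is *regular* if there are an integer $m$, a Lipschitz map $\lambda:\Theta\to\mathbb R_+^m$, and a differentiable map $\psi:\mathbb R^m_+\to\Theta$ with locally Lipschitz Jacobian, such that $\psi(\lambda(x))=x$ for all $x\in\Theta$.

Appendix D verifies this for polytopes, bodies with $C^2$ boundary, and their products.

Call $w=(w_k,\dots,w_J)$ *admissible* if it is a positive probability vector with $w_j\ge\varepsilon_j$ for $j>k$. Define

$$
b(w)=\varepsilon_J+\sum_{j=k+1}^J\varepsilon_j^{\,s}\,w_j^{1-s}.
$$

**Lemma 1.** Let $\Theta$ be regular and $w$ admissible. There are finite sets $\mathcal P_k,\dots,\mathcal P_J$ of finitely valued policies, with $\log|\mathcal P_j|\le CN_j$, that have the following property. For every $\pi\in\Pi$ there exist $\pi^{(j)}\in\mathcal P_j$ such that

$$
\sum_{j=k}^Jw_jf(\pi^{(j)}(c))\le f(\pi(c))+C\,b(w)\qquad\text{for all }f\in\mathcal F_s,\ c\in[0,1]^p .
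$$

If $\gamma\le1$, the policies in $\mathcal P_j$ are constant on the cells of level $j$.

We next need a learner for each class $\mathcal P_j$, which may be called in only some of the rounds.

**Definition 2.** A *level-$j$ learner with budget $n>0$ and regret $B_j(n)$* is an algorithm such that

$$
\mathbf E\Big[\sum_{t\in\mathcal T}f_t(z_t)-\min_{\pi\in\mathcal P_j}\sum_{t\in\mathcal T}f_t(\pi(c_t))\Big]\le B_j(n)
$$

whenever it is called on a set of rounds $\mathcal T$ with $\mathbf E|\mathcal T|\le n$. The pair $(c_t,f_t)$ and the decision whether $t\in\mathcal T$ may depend on the past. Both are fixed before $z_t$ is drawn.

**Lemma 2.**

(a) Let $\gamma\le1$. Suppose that for each horizon $n$, an input algorithm has expected regret at most $F(n)$ against the best constant action, for every adaptive adversary with losses in $\mathcal F_s$. Run a copy with horizon $\lceil n/N_j\rceil$ in each cell of level $j$, and restart it whenever that horizon is exhausted. This is a level-$j$ learner with $B_j(n)=2N_jF(\lceil n/N_j\rceil)$.

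(b) For every $\gamma>0$ and $n\le T$, there is a level-$j$ learner with

$$
B_j(n)=\tilde O\big(\sqrt{nN_j}+N_j\big).\tag{1}
$$

Any input with $F(n)=\tilde O(\sqrt n)$, such as the kernel method of Bubeck et al. (2017), makes (a) an explicit construction satisfying (1). Part (b) is an existence statement that relies on Section 4.

**Algorithm 1.** The input is an admissible $w$ and learners for the levels $k,\dots,J$. There are two modes.

- *Single draw.* Before the first round, draw $j$ from $w$. Use the level-$j$ learner with budget $T$ in every round.
- *Repeated draws.* Start one learner for each level $j$, with budget $w_jT$. In round $t$, draw $j_t$ from $w$ independently of everything so far. Let the learner of level $j_t$ choose $z_t$, and give the feedback to that learner alone.

**Theorem 1.** Let $\Theta$ be regular and $w$ admissible.

(i) With a single draw, against every oblivious adversary,

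$$
R_T\le\sum_{j=k}^Jw_jB_j(T)+CT\,b(w).
$$

(ii) With repeated draws, against every adaptive adversary,

$$
R_T\le\sum_{j=k}^J\Big(B_j(w_jT)+C\sqrt{w_jTN_j}+CN_j\Big)+CT\,b(w).
$$

Under (1), the main cost of level $j$ is $w_j\sqrt{TN_j}$ in the first mode and $\sqrt{w_jTN_j}$ in the second. This accounts for the two different rates below.

Part (i) is a statement about the expectation only. Conditionally on the drawn level the regret may be much larger, and is then offset by negative regret under other draws.

**Corollary 1.** If $\Theta$ is regular, then

$$
V_T^{\rm obl}=\tilde O\big(T^{\tau(s)}+T^{\frac{q-1}q}\big),\qquad V_T^{\rm ad}=\tilde O\big(T^{\tau(s)}+T^{\frac q{q+1}}\big).
$$

*Proof.* Let $\rho$ be a negative power of $T$, chosen below, and put $w(\varepsilon)=(\varepsilon^s/\rho)^{1/(s-1)}$. Let $J$ be the largest integer with $\varepsilon_J\ge\rho$. Let $k\ge0$ be the smallest integer with $\sum_{j>k}w(\varepsilon_j)\le1/2$.

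We may assume that $T$ is large. Then $\varepsilon_k\asymp\rho^{1/s}$ and $k<J$. Set $w_j=w(\varepsilon_j)$ for $k<j\le J$, and give the remaining mass to $k$. These weights are admissible, since $w(\varepsilon)\ge\varepsilon$ for $\varepsilon\ge\rho$. Each term $\varepsilon_j^sw_j^{1-s}$ in $b(w)$ equals $\rho$, so $b(w)\le C\rho\log T$.

The functions $w(\varepsilon)\varepsilon^{-q/2}$ and $w(\varepsilon)\varepsilon^{-q}$ are monotone. Evaluating them at $\varepsilon=\rho^{1/s}$ and $\varepsilon=\rho$ shows that, for $k\le j\le J$,

$$
w_j\sqrt{N_j}\le C\max\{\rho^{-\frac q{2s}},\rho^{1-\frac q2}\},\qquad w_jN_j\le C\max\{\rho^{-\frac qs},\rho^{1-q}\}.
$$

Also $N_j\le\rho^{-q}$.

In the oblivious case take $\rho=\max\{T^{-s/(q+2s)},T^{-1/q}\}$. Then $N_j\le T$ and $w_j\sqrt{TN_j}\le C\rho T$. In the adaptive case take $\rho=\max\{T^{-s/(q+2s)},T^{-1/(q+1)}\}$. Then $N_j\le\rho T$ and $\sqrt{w_jTN_j}\le C\rho T$. In both cases, Theorem 1 and (1) give $R_T=\tilde O(\rho T)$. ∎

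For example, take smooth losses and Lipschitz policies. With $p=1$, the exponent falls from $2/3$ to $3/5$. With $p=4$, it falls from $5/6$ to $3/4$ against oblivious adversaries, and to $4/5$ against adaptive ones.

## 4. Arbitrary convex bodies

We now drop regularity. Suppose that the best policy takes its values on a very short edge of $\Theta$ lying between two corners. There is no room to extrapolate along the edge, and leaving it can increase the loss at first order. Smoothness still helps in this situation, but by less.

**Theorem 2.** Let $\Theta$ be any convex body.

(i) For every finite set $\mathcal P$ of finitely valued policies, some learner has regret $\tilde O\big(\sqrt{T(1+\log|\mathcal P|)}\big)$ against $\mathcal P$, for every adaptive adversary.

(ii) For the Hölder class $\Pi$,

$$
V_T^{\rm ad}=\tilde O\big(T^{\tau(\bar s)}+T^{\frac q{q+1}}\big).
$$

Part (i) is an auxiliary statement close to known information-theoretic bounds (Lattimore, 2020; Foster et al., 2022). We include it because Lemma 2(b) needs it and it is the one-level case of the proof. Applied to a net of $\Pi$, it gives only the exponent $\frac{q+1}{q+2}$.

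For part (ii), we pass to a Bayesian problem and split the optimal policy into a coarse approximation and fine increments. The coarse part is handled by global exploration. A convexity inequality shows that the increments matter only through the gradient of the loss at one known point, the minimizer of the posterior mean loss. The learner probes this gradient with rare inward steps, using one step length for each scale.

## 5. Lower bounds

We first define the body that realizes the worst case. Let $\chi:[0,1]\to\mathbb R$ be the continuous function with $\chi(0)=0$ and slope $1/i$ on $[2^{-i},2^{-i+1}]$ for each $i\ge1$. It is convex, and $\chi(1)<1$. Put

$$
\Theta_*=\{(u,v):\ 0\le u\le1,\ \chi(u)\le v\le1\}.
$$

This body has an edge at every dyadic scale, and the angles between consecutive edges decay only logarithmically with the scale.

**Theorem 3.**

(i) For every convex body $\Theta$,

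$$
V_T^{\rm obl}\ge c\big(T^{\tau(s)}+T^{\frac{q-1}q}\big),\qquad V_T^{\rm ad}\ge c\big(T^{\tau(s)}+T^{\frac q{q+1}}\big).
$$

(ii) For $d\ge2$ and $\Theta=\Theta_*\times[0,1]^{d-2}$,

$$
V_T^{\rm obl}\ge\frac{c}{\log^2T}\big(T^{\tau(\bar s)}+T^{\frac q{q+1}}\big).
$$

Together with Corollary 1 and Theorem 2, this proves the table in the Introduction. The oblivious bound in (i) is a version of the results of Hazan and Megiddo (2007) and Chen and Gallego (2021), which we reprove in our setting. The adaptive bound and part (ii) are, to our knowledge, new.

For $s=2$, the losses used in (i) are quadratics whose Hessian is a fixed positive multiple of the identity. Thus neither strong convexity nor higher smoothness improves the rates on regular bodies.

On such bodies, adaptive adversaries are polynomially stronger than oblivious ones exactly when $q>s/(s-1)$. Moreover, the bound $T^{(q-1)/q}$ holds even if the learner sees all of $f_t$ after playing. Hence, for $q\ge2s/(s-1)$ and an oblivious adversary, bandit feedback costs only a polylogarithmic factor.

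# Appendix

Appendices A, B and C prove Theorems 1, 2 and 3, each after the lemmas it needs. Appendix D gives examples of regular bodies. Two standard facts are used in both upper bounds.

*Taylor bound.* If $\Theta$ contains a ball of radius $r_0$, convexity gives $\|\nabla f\|\le1/r_0$ at its centre for all $f\in\mathcal F_s$. By Assumption 1, for $x,x'$ in the bounded set $\Theta+\Theta-\Theta$,

$$
\|\nabla f(x)\|\le C,\qquad|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le C\|x'-x\|^s.\tag{2}
$$

*Nets.* For $\varepsilon\le1$, the class $\Pi$ contains an $\varepsilon$-net in the supremum norm with log-cardinality at most $C\varepsilon^{-q}$ (Kolmogorov and Tikhomirov, 1961). Take $\varepsilon=\varepsilon_j$. If $\gamma\le1$, replace each element, on each cell of level $j$, by its value at the centre of the cell. For every $\gamma$, round the values to a finite $\varepsilon_j$-net of $\Theta$. This gives a set $\Pi_j$ of finitely valued policies with

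$$
\log|\Pi_j|\le CN_j,\qquad \operatorname{dist}(\Pi_j,\Pi)\le C\varepsilon_j,\tag{3}
$$

where $\operatorname{dist}$ is the Hausdorff distance in the supremum norm.

## A. Proof of Theorem 1

**Proof of Lemma 1.** Fix $\pi\in\Pi$ and put $y=\lambda\circ\pi$. By (3), there are $\pi_j\in\Pi_j$ such that each coordinate of $\lambda\circ\pi_j-y$ is at most $C_0\varepsilon_j$ in absolute value. Here $C_0$ does not depend on $\pi$. With all operations taken coordinatewise, define

$$
y_j=\max_{k\le i\le j}\big(\lambda\circ\pi_i-C_0\varepsilon_i\big)_+ .
$$

Then $0\le y_k\le\dots\le y_J\le y$ and $y-y_j\le2C_0\varepsilon_j$. In particular, $\|y_j-y_{j-1}\|\le C\varepsilon_j$. Put

$$
Y_k=y_k,\qquad Y_j=y_k+\frac{y_j-y_{j-1}}{w_j}\quad(j>k),\qquad\pi^{(j)}=\psi\circ Y_j .
$$

The increments are nonnegative and $w_j\ge\varepsilon_j$. Hence $y$, $y_J$ and all $Y_j$ take values in a fixed box $[0,C]^m$, and $\pi^{(j)}$ is a well-defined policy.

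Let $\mathcal P_j$ collect the policies $\pi^{(j)}$ as $\pi$ ranges over $\Pi$. Each is determined by $(\pi_k,\dots,\pi_j)$, so $\log|\mathcal P_j|\le C\sum_{i\le j}N_i\le CN_j$. Each is finitely valued, and is constant on the cells of level $j$ if $\gamma\le1$.

Now fix $f$ and a context, which we omit from the notation. Let $Y$ equal $Y_j$ with probability $w_j$. Then $\mathbf EY=y_J$, and

$$
\mathbf E\|Y-y_J\|^s\le2^s\,\mathbf E\|Y-y_k\|^s\le C\sum_{j>k}\varepsilon_j^sw_j^{1-s}.
$$

On the box, $f\circ\psi$ has a bounded, $(s-1)$-Hölder gradient, uniformly in $f$. Expand it around $y_J$. The linear term has mean zero, so

$$
\mathbf Ef(\psi(Y))\le f(\psi(y_J))+C\,\mathbf E\|Y-y_J\|^s\le f(\psi(y))+C\,b(w).
$$

Since $\psi\circ y=\pi$, the lemma follows. ∎

**Proof of Lemma 2.** (a) Put $n'=\lceil n/N_j\rceil$. A *run* is the life of one copy of the input algorithm between two restarts. Complete every unfinished run with zero losses, which does not change its regret.

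Condition on the past at the moment a run starts. Everything outside this run then acts on it as a randomized adaptive adversary, so its conditional expected regret is at most $F(n')$. At most $N_j+|\mathcal T|/n'$ runs are started, and this number has expectation at most $2N_j$. A policy in $\mathcal P_j$ plays a constant action during each run. Summing over runs proves the claim.

(b) Use the learner of Theorem 2(i) for $\mathcal P_j$, with horizon $\lceil n\rceil$ and restarts. The expected number of runs is at most two, and the same argument gives (1). The proof of Theorem 2 uses no result of Section 3. ∎

**Proof of Theorem 1.** Write $\mathcal L(\pi)=\sum_tf_t(\pi(c_t))$. By Lemma 1, every realization of the game satisfies

$$
\sum_jw_j\min_{\mathcal P_j}\mathcal L\le\inf_\Pi\mathcal L+CT\,b(w).\tag{4}
$$

(i) Condition on the sequence $(c_t,f_t)$, which is independent of the drawn level. The expected loss is at most $\sum_jw_j(\min_{\mathcal P_j}\mathcal L+B_j(T))$. Now apply (4).

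(ii) Put $\mathcal L_j(\pi)=\sum_t\mathbf 1\{j_t=j\}f_t(\pi(c_t))$. By Definition 2, the expected loss is at most $\sum_j(\mathbf E\min_{\mathcal P_j}\mathcal L_j+B_j(w_jT))$. Moreover,

$$
\min_{\mathcal P_j}\mathcal L_j\le w_j\min_{\mathcal P_j}\mathcal L+\max_{\mathcal P_j}(\mathcal L_j-w_j\mathcal L).
$$

For fixed $\pi$, the difference $\mathcal L_j(\pi)-w_j\mathcal L(\pi)$ is a sum of martingale increments bounded by one, each with conditional variance at most $w_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its moment generating function at $\eta\in(0,1]$ is at most $e^{\eta^2w_jT}$. Therefore

$$
\mathbf E\max_{\mathcal P_j}(\mathcal L_j-w_j\mathcal L)\le\frac{\log|\mathcal P_j|}\eta+\eta w_jT\le C\big(\sqrt{w_jTN_j}+N_j\big)
$$

for $\eta=\min\{1,\sqrt{N_j/(w_jT)}\}$. Sum over $j$ and apply (4). ∎

## B. Proof of Theorem 2

Minima of losses are taken over $\Theta$. We use one known result on non-contextual bandits (Agarwal et al., 2013; Fokkema et al., 2024). For each $n$ there is an algorithm that observes a fixed $f\in\mathcal F_s$ through independent standard Gaussian noise and satisfies

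$$
\mathbf E\sum_{i=1}^n\big(f(z_i)-\min f\big)\le F_0(n):=C\sqrt n\,\log^C(n+2).
$$

We may assume that $F_0(n)\ge\sqrt n$. The next lemma extracts from this algorithm an exploratory distribution of the kind constructed by Bubeck and Eldan (2016) and Lattimore (2020).

**Lemma 3.** There is $\Lambda=\tilde O(1)$ such that, for all $g\in\mathcal F_s$ and $r\in[1/T,1]$, some distribution $\nu_r$ on $\Theta$ satisfies $\int g\,d\nu_r\le\min g+r$ and

$$
\int(f-g)^2d\nu_r\ge r^2/\Lambda\qquad\text{for all }f\in\mathcal F_s\text{ with }\min f\le\min g-r .
$$

*Proof.* Let $n\ge1$ be the smallest integer with $F_0(n)\le nr/16$. Then $256\le nr^2\le\Lambda$ for some $\Lambda=\tilde O(1)$. Run the algorithm on $g$, and let $\nu_r$ be the average of the laws of its $n$ actions. The first claim follows from the regret bound.

Let $E$ be the event that the average observation is at most $\min g-r/2$. Under $g$, Chebyshev's inequality gives $\mathbf P_g(E)\le1/64$. Under $f$, the average regret is at most $r/4$ with probability at least $3/4$, by Markov's inequality. The average noise is at most $r/4$ with probability at least $15/16$. Hence $\mathbf P_f(E)\ge11/16$.

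The two laws are thus at total variation distance at least $1/2$. Pinsker's inequality and the chain rule give

$$
\frac12\le\mathrm{KL}(\mathbf P_g\|\mathbf P_f)=\frac n2\int(f-g)^2d\nu_r .\qquad∎
$$

Fix affinely independent points $v_0,\dots,v_d\in\Theta$.

**Lemma 4.** Let $f,g\in\mathcal F_s$, $D=f-g$, $x,u,\bar u\in\Theta$ and $a\in(0,1]$. Then

$$
\|\nabla D(x)\|\le\frac Ca\max_i\big|D(x+a(v_i-x))\big|+Ca^{s-1},\tag{5}
$$

$$
f(u)\ge2f\Big(\frac{x+\bar u}2\Big)-f(x)+\langle\nabla f(x),u-\bar u\rangle-C\|u-\bar u\|^s.\tag{6}
$$

*Proof.* By (2), the difference $D(x+a(v_i-x))-D(x+a(v_0-x))$ is within $Ca^s$ of $a\langle\nabla D(x),v_i-v_0\rangle$. The vectors $v_i-v_0$, $1\le i\le d$, form a basis, which gives (5).

For (6), note that $(x+\bar u)/2$ is the midpoint of $u$ and $x'=x-(u-\bar u)$. Convexity gives $f(u)\ge2f((x+\bar u)/2)-f(x')$. Bound $f(x')$ by (2). ∎

**Proof of Theorem 2.** We prove (ii) and then specialize the argument to (i). We may assume that $T$ is large. Put

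$$
\rho=\max\{T^{-\bar s/(q+2\bar s)},T^{-1/(q+1)}\}.
$$

Let $k$ be the smallest integer with $\varepsilon_k\le\rho^{1/\bar s}$, and $J$ the largest with $\varepsilon_J\ge\rho$. Then $k\le J$ and $\varepsilon_k^s\le\rho$, because $1<\bar s\le s$. For $k<j\le J$, put

$$
a_j=(\rho/\varepsilon_j)^{1/(s-1)}\in[\rho^{1/(2s-1)},1]\subset[\rho,1].
$$

By (2) and (3), replacing $\Pi$ by $\Pi_J$ costs at most $C\rho T$. For $j>k$, assign to each element of $\Pi_j$ a *parent* in $\Pi_{j-1}$ at distance at most $C\varepsilon_j$.

*Step 1: reduction to a prior.* The *type* of a context is the list of values taken at it by all policies in $\Pi_k,\dots,\Pi_J$. There are finitely many types. We restrict the learner in three ways:

- It sees only the types of the contexts.
- It plays in a fixed finite $1/T$-net $\mathcal Z$ of $\Theta$.
- It replaces each observation by a private Bernoulli variable $y_t$ with mean $f_t(z_t)$.

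There are now finitely many deterministic rules for choosing actions from past types and bits. The regret is bounded, so von Neumann's theorem and compactness of the simplex give minimax duality. It therefore suffices to find, for every finitely supported prior on deterministic adaptive adversaries, a randomized rule with the required expected regret.

Fix such a prior. All random variables below take finitely many values. Let $\mathcal H_t$ be generated by the types up to round $t$ and the pairs $(z_i,y_i)$ with $i<t$. Put $g_t=\mathbf E[f_t\mid\mathcal H_t]$. This function lies in $\mathcal F_s$, because $\mathcal F_s$ is convex.

*Step 2: the rule.* Let $x_t$ minimize $g_t$. Put $\mathcal R=\{2^i\rho:i\ge0\}\cap(0,1]$ and $M=|\mathcal R|+J-k=O(\log T)$. Define a distribution $Q_t$ with

- mass $\rho/(Mr)$ on the distribution $\nu_r$ of Lemma 3 for $g_t$, for each $r\in\mathcal R$;
- mass $\rho/(Ma_j)$ spread equally over the $d+1$ points $x_t+a_j(v_i-x_t)$, for each $k<j\le J$;
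- the remaining mass on $x_t$.

Each of the $M$ exploratory components has mass at most $1/M$. By Lemma 3 and convexity, each adds at most $\rho/M$ to the mean of $g_t$. Thus

$$
\int g_t\,dQ_t\le g_t(x_t)+\rho.\tag{7}
$$

The learner draws $z_t$ from the image $P_t$ of $Q_t$ under rounding to $\mathcal Z$. Given $\mathcal H_t$, the action is independent of $f_t$. Its conditional expected loss is therefore at most $\int g_t\,dQ_t+C/T$.

*Step 3: information.* Let $\pi_J$ be a best policy of $\Pi_J$ in hindsight, with ties broken in a fixed way. Let $\pi_{J-1},\dots,\pi_k$ be its ancestors. These policies may depend on all the learner's actions. Put

$$
g_{t,j}=\mathbf E[f_t\mid\mathcal H_t,\pi_j],\qquad I_{t,j}=\int(g_{t,j}-g_t)^2dQ_t,\qquad H_j=1+\log|\Pi_j| .
$$

We claim that

$$
\sum_{t=1}^T\mathbf EI_{t,j}\le CH_j.\tag{8}
$$

For a loss $f$, let $\mathsf P_f$ be the law of $(z,y)$ when $z\sim P_t$ and $y$ is Bernoulli with mean $f(z)$. This law is affine in $f$. Let $\mathcal G_t$ be generated by $\mathcal H_t$ and the identity of the adversary. The law of $(z_t,y_t)$ is $\mathsf P_{g_t}$ given $\mathcal H_t$, and $\mathsf P_{f_t}$ given $\mathcal G_t$.

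Denote its law given $(\mathcal H_t,\pi_j)$ by $\mathsf Q$, and its law given $(\mathcal G_t,\pi_j)$ by $\mathsf Q'$. The conditional mean of $(\mathsf Q',\mathsf P_{f_t})$ given $(\mathcal H_t,\pi_j)$ is $(\mathsf Q,\mathsf P_{g_{t,j}})$. By the definition of mutual information and joint convexity of KL,

$$
\mathbf E\,\mathrm{KL}(\mathsf Q\|\mathsf P_{g_t})=\mathrm I(\pi_j;z_t,y_t\mid\mathcal H_t),
$$

$$
\mathbf E\,\mathrm{KL}(\mathsf Q\|\mathsf P_{g_{t,j}})\le\mathbf E\,\mathrm{KL}(\mathsf Q'\|\mathsf P_{f_t})=\mathrm I(\pi_j;z_t,y_t\mid\mathcal G_t).
$$

By the chain rule, each right-hand side sums over $t$ to at most $\log|\Pi_j|$.

Let $\mathsf h$ be the Hellinger distance, normalized as the $\ell_2$ distance between the square roots of the probabilities. It satisfies $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$. Applying the first inequality to the Bernoulli laws at each $z$, and then the triangle inequality, gives

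$$
\int(g_{t,j}-g_t)^2dP_t\le\mathsf h^2(\mathsf P_{g_{t,j}},\mathsf P_{g_t})\le2\,\mathrm{KL}(\mathsf Q\|\mathsf P_{g_{t,j}})+2\,\mathrm{KL}(\mathsf Q\|\mathsf P_{g_t}).
$$

Replacing $P_t$ by $Q_t$ changes the left side by at most $C/T$. This proves (8).

*Step 4: one round.* Write $\mathbf E_t$ for expectation given $\mathcal H_t$. Put $u_j=\pi_j(c_t)$, $\bar u=\mathbf E_t[u_J\mid\pi_k]\in\Theta$, and

$$
\delta_j=u_j-u_{j-1}-\mathbf E_t[u_j-u_{j-1}\mid\pi_k].
$$

Given $\mathcal H_t$, the vector $\delta_j$ is a function of $\pi_j$, has mean zero, and has norm at most $C\varepsilon_j$. Consequently,

$$
\mathbf E_t\langle\nabla f_t(x_t),\delta_j\rangle=\mathbf E_t\langle\nabla(g_{t,j}-g_t)(x_t),\delta_j\rangle .
$$

Also $u_J-\bar u=\sum_{j>k}\delta_j$, so $\|u_J-\bar u\|^s\le C\varepsilon_k^s\le C\rho$. Finally, given $\mathcal H_t$, the point $(x_t+\bar u)/2$ is a function of $\pi_k$. Hence $\mathbf E_tf_t((x_t+\bar u)/2)\ge\mathbf E_t\min g_{t,k}$.

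Taking expectations in (6), with $x=x_t$ and $u=u_J$, now yields

$$
g_t(x_t)-\mathbf E_tf_t(u_J)\le2\,\mathbf E_tX_t+C\sum_{j>k}\varepsilon_j\,\mathbf E_t\|\nabla(g_{t,j}-g_t)(x_t)\|+C\rho,\tag{9}
$$

where $X_t=\min g_t-\min g_{t,k}\le1$.

If $X_t\ge\rho$, choose $r\in\mathcal R$ with $r\le X_t<2r$. Lemma 3 gives $I_{t,k}\ge\frac{\rho}{Mr}\cdot\frac{r^2}\Lambda$. In every case, therefore,

$$
X_t\le\rho+\frac{2M\Lambda}\rho I_{t,k}.\tag{10}
$$

For $j>k$, apply (5) with $a=a_j$. Each probing point has $Q_t$-mass at least $\rho/((d+1)Ma_j)$, and $\varepsilon_ja_j^{s-1}=\rho$. Thus

$$
\varepsilon_j\|\nabla(g_{t,j}-g_t)(x_t)\|\le C\rho+C\sqrt{\frac{M\varepsilon_j^2}{\rho a_j}\,I_{t,j}}.\tag{11}
$$

*Step 5: summation.* Combining (7)–(11) with the Cauchy–Schwarz inequality bounds the expected regret by

$$
\tilde O\Bigg(\rho T+\frac{H_k}\rho+\sum_{j=k+1}^J\sqrt{T\,\frac{H_j\varepsilon_j^2}{\rho a_j}}\Bigg).\tag{12}
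$$

Here $H_j\le C\varepsilon_j^{-q}$, and in particular $H_k\le C\rho^{-q/\bar s}$. The function

$$
\varepsilon\mapsto\frac{\varepsilon^{2-q}}{\rho\,(\rho/\varepsilon)^{1/(s-1)}}
$$

is monotone. It equals $\rho^{1-q}$ at $\varepsilon=\rho$ and $\rho^{-q/\bar s}$ at $\varepsilon=\rho^{1/\bar s}$. By the choice of $\rho$, both values are at most $T\rho^2$. So (12) is $\tilde O(\rho T)$, which proves (ii).

For (i), repeat Steps 1–4 with a single level $J=k$, with $\Pi_k=\mathcal P$, and with any $\rho\in[1/T,1]$. Now $\bar u=u_J$, so no relation between $\varepsilon_k$ and $\rho$ is needed, and the sum in (12) is empty. Take $\rho=\min\{1,\sqrt{H_k/T}\}$. ∎

## C. Proof of Theorem 3

All the constructions divide time into independent blocks, each with its own context and its own hidden sign.

**Blocks.** Given $\alpha\ge0$, put $n=\lceil T^{\alpha/(q+\alpha)}\rceil$. Let $\ell$ be the largest power of two not exceeding $c_0T^{-1/(q+\alpha)}$, where $c_0\le1/16$ is a small constant. Then

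$$
\ell\le c_0(n/T)^{1/q},\qquad\text{and}\qquad n\ell^\alpha\le1/8\ \text{ if }\alpha\ge1 .\tag{13}
$$

We use $N=\lfloor T/n\rfloor\ge T/(2n)$ blocks of $n$ rounds, with zero losses in the remaining rounds. Their contexts are distinct cell centres of a grid with $K=\lceil N^{1/p}\rceil$ cells per side.

Let $u_+,u_-\in\Theta$ satisfy $\|u_+-u_-\|\le4\ell$. Every assignment of $u_+$ or $u_-$ to the $N$ contexts is realized by a policy in $\Pi$. To construct it, start from the constant $u_-$. In each cell assigned $u_+$, add $u_+-u_-$ times a smooth bump with values in $[0,1]$, supported inside the cell and equal to one at its centre. This policy takes values in $\Theta$. Its Hölder constant is at most $C\ell K^\gamma\le Cc_0$, which is at most $L$ for small $c_0$.

**Losses.** In each block, draw an independent uniform sign $\sigma$. Number the rounds of the block $1,\dots,n$ and set

$$
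f_t=\xi_t+\tfrac14+\kappa\,\phi_{t,\sigma}.
$$

The $\xi_t$ are independent scalars with density $\varphi(u)=960\,u^2(\frac12-u)^2$ on $[0,\frac12]$. The two functions $\phi_{t,\pm}$ are determined by past actions and observations.

In all cases below, these functions are convex, uniformly bounded on $\Theta$, and satisfy the Hölder condition of Assumption 1 with a uniform constant. We can therefore fix a constant $\kappa\le1/100$ such that $f_t\in\mathcal F_s$. Define

$$
R=\mathbf E\sum_{t=1}^n\big(\phi_{t,\sigma}(z_t)-\phi_{t,\sigma}(u_\sigma)\big),\qquad S=\mathbf E\sum_{t=1}^n\big(\phi_{t,+}(z_t)-\phi_{t,-}(z_t)\big)^2 .
$$

If $R\ge n\Delta$ for every learner, then summing over the blocks gives $R_T\ge\kappa T\Delta/2$.

Let $\mu_t$ be the posterior mean of $\sigma$ given the learner's random seed and all observations before round $t$. Bayes' formula computes $\mu_t$ from the actions and observations alone, so an adaptive adversary knows it.

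**Lemma 5.** For every $t\le n$, we have $\mathbf E\mu_t^2\le S/100$. In particular, if $S\le20$, then any real function $x_t$ of the action $z_t$ satisfies $\mathbf P(\sigma x_t\le0)\ge1/4$.

*Proof.* The sequence $\mu_t$ is a martingale with $\mu_1=0$. Given the past, put $\omega_\pm=(1\pm\mu_t)/2$. The next observation has density $p_+$ or $p_-$ according to $\sigma$. These are translates of $\varphi$ whose shifts differ by $v=\kappa(\phi_{t,+}-\phi_{t,-})(z_t)$.

By Bayes' formula, the conditional second moment of $\mu_{t+1}-\mu_t$ is

$$
4\omega_+^2\omega_-^2\int\frac{(p_+-p_-)^2}{\omega_+p_++\omega_-p_-}\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2 .
$$

The first inequality uses $\omega_+p_++\omega_-p_-\ge\omega_+\omega_-(p_++p_-)$ and $4\omega_+\omega_-\le1$. The right-hand side is at most $2v^2\int((\sqrt\varphi)')^2=80v^2$. Summing over rounds gives $\mathbf E\mu_t^2\le80\kappa^2S\le S/100$.

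If $S\le20$, then $\mathbf E|\mu_t|\le1/2$. The last claim follows from $\mathbf P(\sigma x_t\le0)\ge(1-\mathbf E|\mu_t|)/2$. ∎

**Proof of Theorem 3(i).** Translate $\Theta$ so that it contains the ball of radius $c_0$ around the origin, decreasing $c_0$ if necessary. Let $x$ denote the first coordinate of $z$, and put $u_\pm=(\pm\ell,0,\dots,0)$.

*The exponent $\tau(s)$.* Take $\alpha=2s$ and $\phi_\sigma(z)=\|z-u_\sigma\|^s$. This adversary is oblivious. With $v=\|z-u_\sigma\|/\ell$, the mean value theorem and the inequality $2s-2\le s$ give

$$
(\phi_+(z)-\phi_-(z))^2\le16\,\ell^{2s}(v+2)^{2s-2}\le128\,\ell^{2s}+32\,\ell^s\phi_\sigma(z).
$$

Hence $S\le128n\ell^{2s}+32\ell^sR$.

If $R\le n\ell^s$, then (13) gives $S\le20$. Since $\phi_\sigma(z)\ge\ell^s$ whenever $\sigma x\le0$, Lemma 5 then gives $R\ge n\ell^s/4$. So $R\ge n\ell^s/4$ in either case, and $R_T\ge cT\ell^s\ge cT^{\tau(s)}$.

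*The exponents $\frac q{q+1}$ and $\frac{q-1}q$.* Take

$$
\phi_{t,\sigma}(z)=\|z\|^2-(\sigma-\mu_t)\,x .
$$

The linear term has posterior mean zero, so the learner cannot profit from what it has learned. Since $\phi_{t,+}-\phi_{t,-}=-2x$,

$$
\mathbf E\sum_t\phi_{t,\sigma}(z_t)=\mathbf E\sum_t\|z_t\|^2\ge S/4 .
$$

On the other hand, $\mathbf E\phi_{t,\sigma}(u_\sigma)=\ell^2-\ell(1-\mathbf E\mu_t^2)$. By Lemma 5, whenever $n\ell\le1$,

$$
R\ge\frac S4+n\ell\Big(1-\ell-\frac S{100}\Big)\ge\frac{n\ell}2 .
$$

The choice $\alpha=1$ gives $V_T^{\rm ad}\ge cT^{q/(q+1)}$.

The choice $\alpha=0$ has $n=1$ and $\mu_1=0$, so the adversary is oblivious. It gives $V_T^{\rm obl}\ge cT^{(q-1)/q}$. Each sign is then used only once, so this bound also holds with full information. ∎

**Proof of Theorem 3(ii).** The last $d-2$ coordinates play no role. Write $\ell=2^{-i-1}$, and consider the edge of $\Theta_*$ above $[2\ell,4\ell]$. For a point of the body, let $x$ be its first coordinate minus $3\ell$. Let $y$ be its height above the line containing this edge.

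The slopes of the other lower edges differ from $1/i$ by at least $\theta=\frac1{i(i+1)}\ge c/\log^2T$. Hence

$$
y\ge\theta\,(|x|-\ell)_+\qquad\text{on }\Theta.\tag{14}
$$

Let $u_\pm$ be the endpoints of the edge, where $(x,y)=(\pm\ell,0)$.

Let $h$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. For $a\in[\ell,1]$, put $G=\theta a^{s-1}/2$ and

$$
\phi_\sigma=y+Ga\,h(x/a-\sigma).
$$

This adversary is oblivious. Over a distance $\delta$, the derivative of the second term changes by at most $G\min\{2,\delta/a\}\le\delta^{s-1}$. So the smoothness requirement holds uniformly in $a$.

The second term is $G$-Lipschitz in $x$, with $G\le\theta/2$. On $[-\ell,\ell]$ it is minimized at $\sigma\ell$. Together with (14), this shows that the excess loss $r_\sigma=\phi_\sigma-\phi_\sigma(u_\sigma)$ satisfies

$$
r_\sigma\ge\frac\theta2(|x|-\ell)_+\qquad\text{on }\Theta.\tag{15}
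$$

If $\sigma x\le0$, then also

$$
r_\sigma\ge\frac{Ga}2\big(1-(1-\ell/a)^2\big)\ge\frac{G\ell}2.\tag{16}
$$

Since $h$ is even and $1$-Lipschitz, $|h(u-1)-h(u+1)|\le2\min\{|u|,1\}$. Using (15), we get

$$
(\phi_+-\phi_-)^2\le4G^2\min\{|x|,a\}^2\le4G^2\ell^2+8G^2a(|x|-\ell)_+\le4G^2\ell^2+\frac{16G^2a}\theta\,r_\sigma .
$$

Thus $S\le4nG^2\ell^2+16G^2aR/\theta$. Suppose that

$$
na^{2s-2}\ell^2\le1\qquad\text{and}\qquad na^{3s-2}\ell\le1.\tag{17}
$$

If $R\le nG\ell$, then $S\le20$, and Lemma 5 with (16) gives $R\ge nG\ell/8$. So $R\ge nG\ell/8$ in either case, and

$$
R_T\ge c\,\theta\,Ta^{s-1}\ell .
$$

It remains to choose the parameters.

- Take $a=1$ and $\alpha=1$. Then (13) implies (17), and $R_T\ge c\,\theta\,T^{q/(q+1)}$.
- Take $a=\ell^{1/s}$ and $\alpha=2\bar s$. Both left sides in (17) equal $n\ell^{2\bar s}\le1/8$, and $a^{s-1}\ell=\ell^{\bar s}$. Hence $R_T\ge c\,\theta\,T^{\tau(\bar s)}$. ∎

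## D. Examples of regular bodies

Regularity is invariant under translation, so we assume that the origin lies in the interior of $\Theta$.

**Polytopes.** Triangulate $\Theta$, and let $v_1,\dots,v_m$ be the vertices of the triangulation. Let $\lambda(x)\in\mathbb R_+^m$ list the barycentric coordinates of $x$ in a simplex containing it, with zeros at the other vertices. This map is continuous and piecewise affine on a convex set, hence Lipschitz. Put

$$
\psi(y)=\frac{2\sum_iy_iv_i}{1+(\sum_iy_i)^2}.
$$

The coefficients of the $v_i$ are nonnegative and sum to at most one, so $\psi(y)\in\Theta$. Since $\sum_i\lambda_i(x)=1$, we have $\psi(\lambda(x))=x$.

**Bodies with $C^2$ boundary.** Let $|\cdot|_\Theta$ be the gauge of $\Theta$. Its square is $C^2$ away from the origin, with a Hessian that is homogeneous of degree zero. It therefore has a Lipschitz gradient. Choose $v$ with $\Theta+v\subset\mathbb R^d_+$, and put

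$$
\lambda(x)=\big(x+v,\ 1-|x|_\Theta^2\big),\qquad\psi(y,r)=\frac{2(y-v)}{1+|y-v|_\Theta^2+r}.
$$

For $r\ge0$, the gauge of $\psi(y,r)$ is at most one. Direct substitution gives $\psi(\lambda(x))=x$.

**Products.** A product of regular bodies is regular, by applying the two maps to each factor separately.
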